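# A Spectral Algorithm for Learning Mixtures of Cubes without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $k$, we give a polynomial-time algorithm that learns an arbitrary mixture of uniform distributions on $k$ cubes in $\mathbb R^n$. Each cube has its own unknown center, side length and orientation, and nothing is assumed about separation or mixing weights. With $(n/\epsilon)^{C(k)}$ samples and time, the algorithm outputs a mixture of at most $k$ cubes within total variation distance $\epsilon$. When $n\ge 2k$ it also recovers the cubes and their weights, to error $\epsilon$ in transportation distance. For this second task the exponent must grow with $k$. The main step computes principal components of the data after reweighting by plane waves of increasing frequency.

## 1 Introduction

Vempala and Wang [20] showed that the top $k$ principal components of a mixture of $k$ spherical Gaussians span the means. Their argument needs only that each component is *weakly isotropic*, that is, has the same variance in all directions. Their leading example beyond Gaussians is a mixture of uniform distributions on cubes. Their goal was to learn a mixture at the smallest separation that keeps the answer unique.

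For spherical Gaussians the projection loses nothing, since it leaves only $O(k^2)$ unknown numbers. A cube also has an orientation, which is invisible in its first two moments. A mixture of cubes thus has about $kn^2/2$ parameters that the projection does not find. They matter: two concentric unit cubes have the same mean and covariance, yet they can be almost disjoint. So the distance between centers is not what keeps cubes distinguishable, and one can ask whether any separation is needed. We show that none is.

**Definition 1.** A *cube* is a set $Q=\mu+sR[-1,1]^n$ with *center* $\mu$, *size* $s>0$ and orthogonal matrix $R$. The columns of $R$, up to order and sign, are its *frame*. The $2n$ vectors $\pm Re_j$ are its *axes*. We write $U_Q$ for the uniform distribution on $Q$. A *mixture of cubes* is a distribution $F=\sum_l w_lU_{Q_l}$.

### 1.1 Previous work

Clustering algorithms that apply to cubes need the components to differ in their first two moments. Separated means are treated in [1, 13, 14, 20], and in [16] for translates of one distribution. Bakshi et al. [2] cluster affine images of cubes, among other distributions, in quasi-polynomial time when the means or covariances are far apart. Boedihardjo and Xie [4] study such conditions for two logconcave components.

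Without separation, a fixed number of Gaussians can be learned in polynomial time [3, 18]. These algorithms reduce to low dimension, using the fact that a projection of a Gaussian is a Gaussian. A projection of a cube is in general not a cube. Mixtures of product distributions can be learned when all components are products in one known basis [6, 8]. Kalavasis et al. [12] use high Fourier frequencies to learn the means of spherical mixtures with slowly decaying characteristic functions, also without separation. None of these results recovers a different unknown basis for each component.

A single parallelepiped can be learned from fourth moments [9], by Fourier PCA [10], and in the presence of a small fraction of outliers [11]. This is a basic case of independent component analysis. Mixtures of such models are used in practice [15], where they are fitted by local search. Fourth moments do not suffice for them. For example, take $k$ equal concentric squares rotated by multiples of $\pi/(2k)$, with equal weights. All moments of degree below $4k$ are then rotation invariant. We know of no earlier worst-case polynomial-time guarantee even for two concentric cubes of equal size and unknown orientations.

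### 1.2 Our results

**Theorem 1.** *For every $k$ there are a constant $C(k)$ and a randomized algorithm with the following property. Given $0<\epsilon\le1/2$ and samples from any mixture $F$ of at most $k$ cubes in $\mathbb R^n$, it uses $(n/\epsilon)^{C(k)}$ samples and operations. With probability at least $9/10$ it outputs a mixture $\hat F$ of at most $k$ cubes with $d_{TV}(F,\hat F)\le\epsilon$.*

The bound does not depend on the weights, the sizes or the positions of the cubes. Operations are counted over the reals, with eigendecomposition as a primitive.

The *transportation distance* between $\sum_i w_iU_{Q_i}$ and $\sum_j w'_jU_{Q'_j}$, viewed as weighted lists of cubes, is the minimum of $\sum_{i,j}\pi_{ij}\,d_{TV}(U_{Q_i},U_{Q'_j})$ over couplings $\pi$ of $w$ and $w'$.

**Theorem 2.** *For every $k$ there is $C'(k)$ such that the following holds for $n\ge2k$ and $0<\epsilon\le1/2$. If two mixtures of at most $k$ cubes in $\mathbb R^n$ are within total variation distance $(\epsilon/n)^{C'(k)}$, then they are within transportation distance $\epsilon$.*

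Some lower bound on $n$ is needed, since a cube is a mixture of $2^n$ smaller cubes. Together, the two theorems recover the components in polynomial time. They also solve the classification problem of [20], however much the cubes overlap.

**Corollary 1.** *Let $n\ge2k$. Suppose $F$ has $k$ cubes, with weights at least $\epsilon$ and pairwise total variation distances at least $\epsilon$. In time $(n/\epsilon)^{O_k(1)}$ we can find, with probability at least $9/10$, a classifier whose error (up to renaming the labels) exceeds the Bayes error by at most $\epsilon$.*

The proof exploits the facets. The Fourier transform of a cube decays like $1/T$ along an axis, and at least like $1/T^2$ along other lines. Suppose a direction $v$ is within $\delta$ of an axis. We show that the Hessian of the Fourier transform of the mixture, at frequencies of order $1/\delta$ along $v$, reveals the error in $v$. So we can halve $\delta$ repeatedly. Once an axis is known accurately, a still higher frequency removes every cube that does not share it, and we recurse on fewer cubes.

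Several ingredients are borrowed. The centers are found as in [20]. Hessians of the Fourier transform are the tool of Fourier PCA [10], there used at low frequency. Our starting point is a random contraction of a moment tensor, as in Ma, Shi and Steurer [17]. Fourier-guided refinement appears in [5] for mixtures of regressions, and refinement near facets in [11] for one parallelepiped. Lemma 2 is in the spirit of Turán's power sum method [19].

## 2 The Spectral Algorithm

Throughout, $k$ is fixed, and constants, including those in $O(\cdot)$, depend only on $k$. The parameter $B$ is always larger than a suitable constant. To *guess* a value is to try all values from a set of size $B^{O(1)}$. A run makes $O(1)$ guesses and is stopped if it exceeds its time bound. We analyze the run in which all guesses are right.

**Algorithm.**

1. Split the data into groups of cubes with polynomially related sizes and positions.
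2. In each group, compute the top $k$ principal components. Guess the centers in this subspace, and guess the sizes and weights. In high dimension, split further by size.
3. Find rough axes from fourth moments. Refine them using Hessians of the Fourier transform at increasing frequencies.
4. Isolate one frame by slicing along these axes. Subtract its cube and return to step 3.
5. Among the mixtures produced by all runs, select one that fits the data.

After step 2 only the frames are unknown. We formalize the remaining task as follows.

**Definition 2.** A *$B$-bounded instance* is a measure $F=\sum_l w_lU_{Q_l}$ with at most $k$ terms, in dimension $n\le B$, such that $\|\mu_l\|\le B$ and $w_l,s_l\in[1/B,B]$. The weights need not sum to one. The instance is *balanced* if all ratios of sizes are at most $2^k$. An *$\eta$-oracle* returns $\varphi(\xi)=\int e^{i\xi\cdot x}dF(x)$ to within $\eta$, for any $\|\xi\|\le1/\eta$.

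In the *frame problem* we are given the centers, sizes and weights, and an oracle. An algorithm is *efficient* if it takes time $B^{O(1)}$ on balanced instances and $B^{O(1)}e^{O(n)}$ on the others. A frame is found *to accuracy $\delta$* if we output an orthonormal basis whose vectors are each within $\delta$ of an axis.

A $B$-bounded instance is also $B'$-bounded for $B'\ge B$. Derivatives of $\varphi$ of order at most five are bounded by $B^{O(1)}$. So finite differences give those of order at most four to any accuracy $B^{-O(1)}$, from a $B^{-O(1)}$-oracle.

If two cubes are at Hausdorff distance at most $d\min(s,s')$, each lies in the $(1+d)$-dilate of the other. Hence

$$\|U_Q-U_{Q'}\|_1=O(nd).\tag{1}$$

In particular, an error $\delta$ in the frame costs $O(n^2\delta)$.

## 3 The Fourier Transform of a Mixture

Let $h(t)=\sin t/t$ and $H(x)=\prod_jh(x_j)$. The transform of $U_{Q_l}$ is

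$$\varphi_l(\xi)=e^{i\mu_l\cdot\xi}\,H(s_lR_l^T\xi).$$

For a unit vector $v$, let $\theta_l(v)$ be the distance from $v$ to the nearest line spanned by an axis of $Q_l$. Define

$$G(x)=\nabla^2H(x)+\tfrac13H(x)I.$$

The first lemma says that $H$ and $G$ are small away from the axes. Near an axis, $G$ contains a rank one term that records the displacement from that axis.

**Lemma 1.** *Let $r=\|x\|$. Let $y$ be the component of $x$ orthogonal to the nearest coordinate axis, and let $\rho=\|y\|$. The following hold with absolute constants.*

*(a) $|H(x)|+\|G(x)\|_F=O\big(1/((1+r)(1+\rho))\big)$.*

*(b) If $r\ge2$ and $\rho\le1$, then $H(x)=h(r)+O(\rho^2/r)$, and for every unit vector $z$,*

$$z^TG(x)z=\tfrac19h(r)(y\cdot z)^2+O\big((\rho^4+\|z\|_\infty)/r\big).$$

*Proof.* Put $m(t)=(1+t^2/3)^{-1/2}$ and $u(t)=\min(1,|t|)$. Since $1/\sin^2t\ge1/t^2+1/3$, we have $|h|\le m$. Also $|h'|=O(um)$, $|h''+h/3|=O(u^2m)$ and $m\le e^{-u^2/8}$.

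(a) Let $M(x)=\prod_jm(x_j)$ and $\sigma=\sum_ju(x_j)^2$. The $(j,l)$ entry of $G$ is $O(u(x_j)u(x_l)M(x))$. So it suffices to bound $(1+\sigma)M(x)$. We have

$$\sum_{j<l}x_j^2x_l^2=\tfrac12\sum_jx_j^2(r^2-x_j^2)\ge\tfrac12r^2\rho^2.$$

Expanding the product gives $M(x)^{-2}\ge1+r^2/3+r^2\rho^2/18$. As $\rho\le r$, this shows $M(x)=O(1/((1+r)(1+\rho)))$.

Now order the coordinates so that $|x_1|\ge|x_2|\ge\cdots$. Apply the last bound to the subvector with indices $1,2,4,6,\dots$, which retains at least half of $r^2$ and half of $\rho^2$. The other coordinates carry at least $(\sigma-2)/2$ of $\sigma$. They contribute a factor $O(e^{-\sigma/16})$, which absorbs $1+\sigma$.

(b) Write $x=(t,y)$, where $|t|=\sqrt{r^2-\rho^2}$. Then $h(t)=h(r)+O(\rho^2/r^2)$ and $H(y)=1-O(\rho^2)$. This gives the first estimate.

In $z^TGz$, the terms involving the first coordinate total $O(\|z\|_\infty/r)$. So do the other diagonal terms. The rest equals

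$$h(t)H(y)\sum_{j\ne l}z_jz_l\,\psi(y_j)\psi(y_l),$$

where $\psi(y_j)=h'(y_j)/h(y_j)=-y_j/3+O(|y_j|^3)$ and the indices exclude the first. The sum is $(y\cdot z)^2/9+O(\rho^4+\|z\|_\infty)$. □

Cubes that share an axis contribute oscillating terms, and these can cancel. The next lemma undoes the cancellation with a bounded number of frequencies, however close the facets are to each other. Let $\Lambda=5^{2k^2}$.

**Lemma 2.** *Take at most $k$ intervals $I_l=[m_l-s_l,m_l+s_l]$ and a point $b$ at distance at least $\Delta$ from all their endpoints. For any $T_0\ge2k/\Delta$, we can compute at most $\Lambda$ frequencies $T_j\in[T_0,\Lambda T_0]$ and complex numbers $\lambda_j$, with $\sum_j|\lambda_j|\le\Lambda$, such that for every $l$,*

$$\sum_j\lambda_jT_j\,e^{iT_jm_l}h(T_js_l)=\frac{\mathbf 1[b\in I_l]}{s_l}.$$

*Proof.* Let $E_+$ and $E_-$ be the sets of endpoints to the right and left of $b$. For $a\in E_+$ put

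$$q_a(x)=e^{2iT_0(x-a)}\prod_{f\in E_-}\cos\frac{\pi(x-a)}{2(a-f)}.$$

Then $q_a(a)=1$, and $q_a$ vanishes on $E_-$. It is a sum of at most $4^k$ exponentials, with frequencies in $[T_0,3T_0]$ and coefficients of total modulus at most one.

So $p=1-\prod_{a\in E_+}(1-q_a)$ equals one on $E_+$ and zero on $E_-$. Write $p(x)=\sum_jp_je^{iT_jx}$. There are at most $(1+4^k)^{2k}\le\Lambda$ terms, all $T_j$ lie in $[T_0,6kT_0]$, and $\sum_j|p_j|\le4^k$. Take $\lambda_j=2ip_j$. Since

$$Te^{iTm}h(Ts)=\frac{e^{iT(m+s)}-e^{iT(m-s)}}{2is},$$

the sum in the statement equals $(p(m_l+s_l)-p(m_l-s_l))/s_l$. □

Given a distinguished cube $Q_1$ and a unit vector $v$, apply the lemma with $m_l=\mu_l\cdot v$. The endpoints cut $I_1$ into fewer than $2k$ pieces. Let $b$ be the midpoint of the longest piece, so that $\Delta=s_1/(2k)$ is valid. Denote the resulting set of frequencies by $\mathcal T(v,T_0)$. It depends only on known quantities.

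**Corollary 2.** *If $s_1=1$ and $T_0\ge4k^2$, then for all $\alpha_l\ge0$,*

$$\max_{T\in\mathcal T(v,T_0)}T\,\Big|\sum_l\alpha_le^{iT\mu_l\cdot v}h(Ts_l)\Big|\ge\frac{\alpha_1}{\Lambda}.$$

*Proof.* The combination in Lemma 2 equals $\sum_{l:\,b\in I_l}\alpha_l/s_l\ge\alpha_1$. □

## 4 The Best Subspace for an Axis

In this section we find all axes of one cube, mixed with some axes of the others. We use a cube whose facets are not masked by those of other cubes.

Let $c_0>0$ be a small constant, fixed in Lemma 4. Start from a cube that maximizes $w_l/s_l$. While some strictly smaller cube has ratio $w_l/s_l$ more than $c_0$ times the current ratio, move to it. Call the final cube $Q_1$, and rescale space and mass so that $s_1=w_1=1$. With $\kappa=c_0^{-k}$,

$$w_l\le\kappa s_l\ \text{ for all }l,\qquad w_l\le c_0s_l\ \text{ if }s_l<1.\tag{2}$$

The rescaling changes the required oracle accuracy by a factor $B^{O(1)}$. In a balanced instance we now have $2^{-k}\le s_l\le2^k$ and $w_l=O(1)$.

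Let $W_0$ be the span of the centers, and let $P$ be the projection onto $W_0^\perp$. Fourth moments do not determine the axes, but they confine them to polynomially many small balls.

**Lemma 3 (Rough axes).** *Let the instance be balanced, and let $0<\tau<1$ be a constant. In time $B^{O(1)}$, with exponent depending on $\tau$, we can compute a set $Y_0$ of unit vectors with the following property. With probability at least $1-1/B$, every axis of every cube with $w_l\ge\tau$ is within $\tau/2$ of $Y_0$.*

*Proof.* Let $a_{l1},\dots,a_{ln}$ be the frame of $Q_l$, and let $S=\sum_lw_ls_l^4=O(1)$. For $g\in W_0^\perp$ define

$$N(g)=\sum_lw_ls_l^4\sum_j(a_{lj}\cdot g)^2\,(Pa_{lj})(Pa_{lj})^T.$$

The uniform distribution on $[-1,1]$ has variance $1/3$ and fourth cumulant $-2/15$. Therefore

$$\int(g\cdot x)^2\,Pxx^TP\,dF=\tfrac S9\big(\|g\|^2P+2gg^T\big)-\tfrac2{15}N(g),$$

and the oracle gives $N(g)$ to any accuracy $B^{-O(1)}$.

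Let $\gamma<1$ be a small constant depending on $\tau$. Draw a standard Gaussian $g$ in $W_0^\perp$. Let $V$ be the span of the top $d=\lceil1/\gamma\rceil$ eigenvectors of the estimate of $N(g)$ on $W_0^\perp$, or all of $W_0^\perp$ if its dimension is at most $d$. Add a $\tau/8$-net of the unit sphere of $W_0+V$ to $Y_0$.

Fix an axis $a$ of a cube of weight at least $\tau$. It suffices to show that $\operatorname{dist}(a,W_0+V)\le\tau/4$ with probability $B^{-O(1)}$, since we can repeat the trial $B^{O(1)}$ times. We may assume $\|Pa\|>\tau/4$. Put $u=Pa/\|Pa\|$. Then $N(u)$ has trace at most $S$, and

$$N(u)\succeq c\tau^3(Pa)(Pa)^T$$

for a constant $c>0$.

Let $\beta=\sqrt{2\ln(4kn)}$. The symmetric set $K=\{g\in W_0^\perp:\max_{l,j}|a_{lj}\cdot g|\le\beta\}$ has Gaussian measure at least $1/2$. By symmetry, its translate by $(\beta/\gamma)u$ has measure at least

$$\tfrac12e^{-\beta^2/(2\gamma^2)}=\tfrac12(4kn)^{-1/\gamma^2}.$$

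Suppose $g$ lies in this translate. Then $(a_{lj}\cdot\gamma g/\beta)^2$ is within $3\gamma$ of $(a_{lj}\cdot u)^2$ for all $l,j$. So our estimate of $N(g)$, multiplied by $(\gamma/\beta)^2$, is within $4\gamma S$ of $N(u)$ in operator norm. Every unit $z\perp W_0+V$ therefore satisfies

$$z^TN(u)z\le S/d+8\gamma S\le9\gamma S.$$

Hence $(a\cdot z)^2\le9\gamma S/(c\tau^3)$, which is at most $\tau^2/16$ for small $\gamma$. □

Next we need a test that discards false candidates. For a large constant $D$, define the *score* of a unit vector $v$ at scale $\delta$ as the maximum of $T|\varphi(Tv)|$ over

$$T\in\bigcup_{0\le j<k}\mathcal T\big(v,\,1/(D^{2j+1}\delta)\big).$$

**Lemma 4 (Test).** *There are constants $c_0,D,C_1$ such that the following hold for all $\delta$ below a positive constant, whether or not the instance is balanced.*

1. *If $\theta_1(v)\le\delta$, the score is at least $3/(4\Lambda)$.*
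2. *If the score is at least $1/(4\Lambda)$, then $\theta_l(v)\le C_1\delta$ for some $l$.*

*Proof.* By Lemma 1(a),

$$Tw_l|\varphi_l(Tv)|=O\Big(\frac{w_l/s_l}{1+Ts_l\theta_l(v)}\Big).\tag{3}$$

Choose $c_0$ so that, by (2), the cubes with $s_l<1$ contribute at most $1/(8\Lambda)$ in total. This fixes $\kappa$.

For part 1, there is $j<k$ such that no number $s_l\theta_l(v)$ lies in $(D^{2j}\delta,D^{2j+2}\delta)$. Indeed, there are $k$ such intervals, and the number for $l=1$ lies in none of them. Let $T\in\mathcal T(v,1/(D^{2j+1}\delta))$, and consider a cube with $s_l\ge1$.

If its number is above the gap, it contributes $O(\kappa/D)$ by (3). If it is below the gap, Lemma 1(b) gives

$$Tw_l\varphi_l(Tv)=Tw_le^{iT\mu_l\cdot v}h(Ts_l)+O(\kappa\Lambda^2/D^2).$$

Choose $D$ so that these errors total at most $1/(8\Lambda)$. Apply Corollary 2 with $\alpha_l=w_l$ for the cubes of the second kind, and $\alpha_l=0$ for all others. The score is at least $1/\Lambda-2/(8\Lambda)$.

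For part 2, some cube with $s_l\ge1$ contributes at least $1/(8k\Lambda)$ at a frequency $T\ge1/(D^{2k}\delta)$. By (2) and (3), $T\theta_l(v)=O(1)$. □

We now come to the main lemma. Suppose a subspace contains our estimate of an axis but is still far from the axis itself. We show that the missing direction correlates either with a rough axis or with an eigenvector of a Hessian. So a bounded number of such vectors span a subspace much closer to the axis.

**Lemma 5 (Refinement).** *For every constant $L\ge1$ there are constants $\tau,\delta_0,d$ with the following property. Let the instance be balanced, and let $Y_0$ satisfy the conclusion of Lemma 3 for $\tau$. Given a unit vector $v$ and $B^{-O(1)}\le\delta\le\delta_0$, we can compute a set $Y$ of $B^{O(1)}$ unit vectors. For every axis $a$ of $Q_1$ with $\|v-a\|\le\delta$, there are $y_1,\dots,y_d\in Y$ such that*

$$\operatorname{dist}\big(a,\ W_0+\operatorname{span}\{v,y_1,\dots,y_d\}\big)\le\delta/L.$$

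*Proof.* Let $D_0$ be a large constant depending on $L$. Put $D_j=D_0^{10^j}$ and $\tau=1/D_k$. For each $j<k$ and each $T\in\mathcal T(v,1/(D_j^3\delta))$, estimate the real and imaginary parts of $P\nabla^2\varphi(Tv)P$. Compute an orthonormal eigenbasis of each, as a symmetric operator on $W_0^\perp$. Let $Y$ consist of these bases and $Y_0$.

Let $W$ be any subspace containing $W_0$ and $v$ with $\operatorname{dist}(a,W)>\delta/L$. Let $z$ be the unit vector along the component of $a$ orthogonal to $W$. We claim that

$$|y\cdot z|\ge\gamma\quad\text{for some }y\in Y,\tag{4}$$

where $\gamma>0$ is a constant depending on $L$. Adding this $y$ to $W$ multiplies $\operatorname{dist}(a,W)^2$ by at most $1-\gamma^2$. The distance starts at $\delta$ or less, so (4) proves the lemma with $d=1+\lceil2\gamma^{-2}\ln L\rceil$.

If $\|R_l^Tz\|_\infty\ge\tau$ for a cube with $w_l\ge\tau$, then some $y\in Y_0$ has $|y\cdot z|\ge\tau/2$. So we may assume

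$$w_l\|R_l^Tz\|_\infty=O(\tau)\quad\text{for all }l.\tag{5}$$

Since $P\mu_l=0$, derivatives along $W_0^\perp$ do not act on the phases. Thus $T\,P\nabla^2\varphi(Tv)P$ is a scalar multiple of $P$ plus

$$M(T)=T\sum_lw_ls_l^2e^{iT\mu_l\cdot v}\,PR_l\,G(Ts_lR_l^Tv)\,R_l^TP.$$

Lemma 1(a) gives $\|M(T)\|_F=O(1)$.

Let $\zeta_l$ be the component of $v$ orthogonal to the nearest axis of $Q_l$, so that $\|\zeta_l\|=\theta_l(v)$. We have $\zeta_1=v-(v\cdot a)a$ and $z\perp v$. Therefore

$$|\zeta_1\cdot z|=|v\cdot a|\operatorname{dist}(a,W)\ge\delta/(2L).$$

Choose $j<k$ such that no $\theta_l(v)$ lies in $(D_j\delta,D_j^{10}\delta)$. Call $l$ *aligned* if $\theta_l(v)\le D_j\delta$. In particular, $l=1$ is aligned. Let $T_0=1/(D_j^3\delta)$, which is large when $\delta_0$ is small, and let $T\in\mathcal T(v,T_0)$.

If $l$ is not aligned, then $T\theta_l(v)\ge D_j^7$. By Lemma 1(a), its term in $z^TM(T)z$ is $O(D_j^{-7})$. If $l$ is aligned, then $T\theta_l(v)\le\Lambda D_j^{-2}$ and Lemma 1(b) applies. By (5), its error term is $O(D_j^{-8}+\tau)$. Altogether,

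$$z^TM(T)z=T^3\sum_{l\text{ aligned}}\frac{w_ls_l^4(\zeta_l\cdot z)^2}{9}\,e^{iT\mu_l\cdot v}h(Ts_l)+O(D_j^{-7}).$$

The coefficients $w_ls_l^4(\zeta_l\cdot z)^2/9$ are nonnegative. By Corollary 2, for some $T$ the main term has modulus at least

$$T_0^2\cdot\frac{\delta^2}{36L^2\Lambda}=\frac{D_j^{-6}}{36L^2\Lambda}.$$

For large $D_0$ this dominates the error. So the real or the imaginary part of $z^TM(T)z$ has modulus at least a positive constant $\gamma_1$.

Let $\hat M$ be $T$ times our estimate of the corresponding part of the Hessian, minus its true scalar term. Subtracting a multiple of $P$ does not change the eigenvectors $y_i$ that we computed. If the estimate is accurate enough, then $|z^T\hat Mz|\ge\gamma_1/2$ and $\|\hat M\|_F=O(1)$. With $\nu_i$ the eigenvalues of $\hat M$, Cauchy–Schwarz gives

$$\gamma_1/2\le\sum_i|\nu_i|(y_i\cdot z)^2\le\|\hat M\|_F\,\max_i|y_i\cdot z|.$$

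This proves (4). □

Each refinement multiplies the number of candidates by a polynomial. The test brings that number back down, which lets us repeat the step $O(\log B)$ times.

**Theorem 3 (Axes).** *There is an efficient algorithm that, given a $B$-bounded instance and a $B^{-O(1)}$-oracle, outputs a list $\mathcal L$ of at most $2kn$ unit vectors. With probability at least $1-1/B$, every axis of $Q_1$ is within $1/B$ of a member of $\mathcal L$, and every member of $\mathcal L$ is within $1/B$ of an axis of some cube.*

*Proof.* Set $L=6(4C_1+1)$, and take $\delta_0$ small enough for Lemmas 4 and 5. We maintain a list that approximates every axis of $Q_1$ to within $\delta$, starting at $\delta=\delta_0$. In the balanced case, run Lemma 3 with parameter $\min(\tau,\delta_0)$, and use its output both as $Y_0$ and as the first list. Otherwise start from a $\delta_0$-net of the sphere.

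One round goes as follows. For each listed $v$, enumerate the subspaces in Lemma 5. In the unbalanced case use the single subspace $\mathbb R^n$. In each subspace take a $(\delta/L)$-net of the unit vectors within $3\delta$ of $v$. Every axis of $Q_1$ is within $\delta'=3\delta/L$ of one of these candidates.

Keep the candidates whose estimated score at scale $\delta'$ is at least $1/(2\Lambda)$. By Lemma 4, all candidates within $\delta'$ of an axis of $Q_1$ survive, and every survivor is within $2C_1\delta'$ of an axis of some cube. The new list is a maximal set of survivors with pairwise distances greater than $4C_1\delta'$.

No two members of the new list are within $2C_1\delta'$ of the same axis, so it has at most $2kn$ members. Every axis of $Q_1$ is within $(4C_1+1)\delta'=\delta/2$ of it. After $O(\log B)$ rounds we are done. All frequencies used are $B^{O(1)}$, and the nets in the unbalanced case have size $e^{O(n)}$. □

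## 5 After Finding the Axes

The list does not say which axes belong together. To decide this, we turn an accurate axis into an oracle for a smaller mixture.

Let $v$ be a unit vector with $\theta_l(v)$ small. Rotate $Q_l$ about its center by the smallest rotation taking its nearest axis to $v$, and call the result $\tilde Q_l$. Let $Q'_l$ be the projection of $\tilde Q_l$ onto $v^\perp$. It is a cube of dimension $n-1$ with known center and size. Write $I_l=[\mu_l\cdot v-s_l,\ \mu_l\cdot v+s_l]$.

**Lemma 6 (Slice).** *Consider a $B$-bounded instance, where we also allow signed weights with $|w_l|\le B$. Let $\eta,\theta,\Delta\in(0,1]$ and $t=(\eta\theta\Delta/B)^{12}$. Suppose each cube has either $\theta_l(v)\le t$ (it is aligned) or $\theta_l(v)\ge\theta$. Let $b$ be at distance at least $\Delta$ from the endpoints of the aligned intervals $I_l$. Then, given the set of aligned cubes, a linear combination of $O(1)$ calls to a $t$-oracle for $F$ is an $\eta$-oracle for*

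$$F'=\sum_{l\text{ aligned},\ b\in I_l}\frac{w_l}{s_l}\,U_{Q'_l}.$$

*Proof.* Apply Lemma 2 to the aligned intervals, with $T_0=B^4/(\eta\theta\Delta)$. For $\zeta\perp v$ with $\|\zeta\|\le1/\eta$, return the estimate of

$$\sum_j\lambda_jT_j\,\varphi(T_jv+\zeta).$$

The transform of $U_{\tilde Q_l}$ at $Tv+\zeta$ is $e^{iT\mu_l\cdot v}h(Ts_l)$ times the transform of $U_{Q'_l}$ at $\zeta$. So if only the rotated aligned cubes were present, Lemma 2 would give exactly the transform of $F'$. There are three sources of error.

- The rotation moves each point by at most $2ts_l\sqrt n$. This costs $O(B^3T_0^2t)$.
- For an unaligned cube, $T_jv+\zeta$ is at distance at least $T_j\theta/2$ from each of its axis lines. By Lemma 1(a), this costs $O(B^3/(T_0\theta))$.
- The oracle error costs $O(T_0t)$.

Each is $O(\eta/B)$. □

**Theorem 4 (Frames).** *There are a constant $q$ and an efficient algorithm with the following property. Given a $B$-bounded instance and a $B^{-q}$-oracle, with probability $1-O(1/B)$ one of its runs finds the frames of all the cubes to accuracy $1/B$.*

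*Proof.* We first show how to find the frame of *some* cube, together with its index. We use induction on the number of cubes. Let $q'$ be an exponent that suffices for fewer cubes (take $q'=1$ if there is only one cube). Put

$$\eta=B^{-2q'},\qquad\Delta=B^{-2},\qquad t_0=\tfrac12B^{-4},\qquad t_{j+1}=(\eta t_j\Delta/B)^{12}.$$

Run Theorem 3 with $1/t_k=B^{O(1)}$ in place of $B$. Guess which of the following cases holds.

*Case 1: $\theta_l(a)\le B^{-4}$ for every $l$ and every axis $a$ of $Q_1$.* This includes the case of one cube and the case $n=1$. The axes of every cube are then matched with those of $Q_1$ to within $2B^{-4}$. So every member of $\mathcal L$ is within $3B^{-4}$ of an axis of $Q_1$, and every axis of $Q_1$ is represented. Take a maximal subfamily whose pairwise inner products have modulus at most $1/2$. It has exactly one vector near each axis line. The orthogonal matrix nearest to these $n$ columns gives the frame to accuracy $6\sqrt nB^{-4}\le1/B$.

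*Case 2: $\theta_l(a)>B^{-4}$ for some $l$ and some axis $a$ of $Q_1$.* Guess $v\in\mathcal L$ within $t_k$ of $a$. Then $\theta_1(v)\le t_k$ and $\theta_l(v)\ge t_0$. Guess $j<k$ such that no cube has its value $\theta(v)$ in $(t_{j+1},t_j)$, and guess the aligned set.

Choose $b\in I_1$ as before Corollary 2, and apply Lemma 6 with $\theta=t_j$. The slice $F'$ contains $Q'_1$ and omits $Q_l$. It is a $B^2$-bounded instance with fewer cubes and known centers, sizes and weights. It is balanced if $F$ is. By induction we find the frame of one of its cubes $Q'_i$ to accuracy $B^{-2}$. Adjoining $v$ gives the frame of $Q_i$ to accuracy $B^{-2}+2t_{j+1}\le1/B$.

To find all frames, we use a second induction on the number of cubes. Suppose a $B^{-q''}$-oracle suffices for fewer cubes. Find one frame to accuracy $B^{-q''-4}$, and subtract the transform of the resulting weighted cube from the oracle. By (1), this gives a $B^{-q''}$-oracle for the remaining cubes, provided $q$ is large enough. □

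It remains to reduce an arbitrary mixture to the frame problem.

*Proof of Theorem 1.* Let $A$ be a large constant, and let $B_0$ be a large constant times $n/\epsilon$.

*Scales.* Define

$$d_{il}=\frac{s_i+s_l+\|\mu_i-\mu_l\|}{\min(s_i,s_l)}.$$

These numbers satisfy $d_{il}\le2d_{ij}d_{jl}$. There are at most $k^2$ numbers $1/w_i$ and $d_{il}$ with $i<l$. So we can guess $B=B_0^{A^j}$, with $0\le j\le k^2$, such that none of them lies in $(B,B^A)$.

Ignore the cubes of weight below $1/B$. Their total weight is $O(B^{-A})$. On the others, the relation $d_{il}\le B$ is an equivalence relation. Call its classes *groups*.

*Separating the groups.* Draw $B^2$ samples. For each group, guess the first two sample points $x,x'$ that came from a fixed representative $Q_i$, and put $r=\|x-x'\|$. With probability $1-O(1/B)$, in every group these points exist and $s_i/B\le r\le Bs_i$. Every cube of the group then has size in $[r/B^2,B^2r]$ and lies in the ball of radius $B^3r$ about $x$.

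Assign each point of space to the smallest of these balls that contains it. Suppose a cube $Q_l$, in a group with parameter $r$, meets the ball of another group with parameter $r'\le r$ and representative $Q_j$. Then

$$s_j\le Br'\le B^3s_l,\qquad\|\mu_l-\mu_j\|\le\sqrt n\,s_l+2B^4s_j.$$

The second inequality gives $B^A\le d_{jl}\le B^5\max(s_j,s_l)/\min(s_j,s_l)$. With the first, this forces $s_l\ge B^{A-5}s_j$. So $U_{Q_l}$ gives that ball mass at most $B^3r'/s_l\le B^{9-A}$.

Thus the restriction of $F$ to the region assigned to a group is within $O(B^{9-A})$, in $L^1$, of that group's part of the mixture. Treat each group separately, in coordinates where $x=0$ and $r=1$.

*Centers.* This step is the argument of [20]. The group's second moment matrix is

$$\Big(\tfrac13\sum_lw_ls_l^2\Big)I+\sum_lw_l\mu_l\mu_l^T.$$

Samples estimate it to within $\eta=O(B^{15-A})$ in operator norm. Let $W$ be the span of the top $k$ eigenvectors of the estimate, or $\mathbb R^n$ if $n\le k$. For unit $z\perp W$, Weyl's inequality gives $\sum_lw_l(\mu_l\cdot z)^2\le2\eta$. So each center is within $\sqrt{2\eta B}$ of $W$.

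Project the centers onto $W$. Round their coordinates in $W$, and the sizes and weights, to multiples of $B^{-A}$. By (1), this changes the measure by $O(B^{11-A/2})$. Guess the rounded values. We now have a $B^4$-bounded instance in which only the frames are unknown.

*Sizes.* Let $X$ be uniform on a cube of size $s$ with center in $W$. By Hoeffding's inequality, the following hold except with probability $O(e^{-cn})$, for a constant $c>0$:

- $\|X-\mu\|^2$ lies in $[0.3ns^2,\,0.4ns^2]$;
- the projection of $X-\mu$ onto $W$ has squared length at most $0.1ns^2$.

In that event, $\operatorname{dist}(X,W)^2\in[0.2ns^2,\,0.4ns^2]$.

If $e^{-cn}\le B^{-A}$, sort the sizes. Wherever consecutive sizes satisfy $s'>2s$, split the region at $\operatorname{dist}(x,W)^2=0.6ns^2$. This gives balanced instances, at an additional error of $O(B^{-A})$. If $e^{-cn}>B^{-A}$, then $n=O(\log B)$, and we do not split. In both cases an efficient algorithm takes time $B^{O(1)}$.

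*Frames.* Answer each oracle query by averaging $e^{i\xi\cdot x}$, times the indicator of the region, over $B^{O(1)}$ fresh samples. Take $A/2-11\ge4q+1$. With probability $1-O(1/B)$, all answers in the correct run have error at most $B^{-4q}$.

Theorem 4, applied with bound $B^4$, finds all frames to accuracy $B^{-4}$. Combine the groups and normalize the weights. By (1), the result is within $O(1/B)$ of $F$ in total variation.

*Selection.* The runs produce $N=(n/\epsilon)^{O(1)}$ mixtures of at most $k$ cubes. Each can be sampled, and its density can be evaluated. We use the standard hypothesis selection theorem [7]: if one of $N$ such candidates is within $\epsilon'$ of $F$, then $\operatorname{poly}(N,1/\epsilon')$ samples and operations find one within $O(\epsilon')$, with probability $0.99$. Taking $\epsilon'=O(1/B_0)$ completes the proof. □

## 6 Uniqueness

Lemma 6 is linear in the weights, so it also applies to the difference of two mixtures. We use it to remove cubes from such a difference until only one is left.

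*Proof of Theorem 2.* Suppose no exponent works. Then for each $m$ there are $n\ge2k$, $\epsilon\le1/2$ and two mixtures with total variation distance at most $(\epsilon/n)^{m^2}$ and transportation distance above $\epsilon$. Put $B=(n/\epsilon)^m$, which tends to infinity.

Call a sequence indexed by $m$ *negligible* if its modulus is $B^{-\omega(1)}$, and *noticeable* if its modulus is at least $B^{-O(1)}$. We pass to subsequences freely. So each of the finitely many quantities below is one or the other, and all choices among the cubes are constant in $m$.

In the difference of the two mixtures, merge cubes at negligible total variation distance, and delete terms with negligible coefficients. Some term remains, since otherwise the transportation distance would be negligible. The resulting signed measure has negligible $L^1$ norm.

Rescale so that its smallest cube has center $0$ and size $1$. Keep the cubes with $s_l+\|\mu_l\|\le B^{O(1)}$. They lie in a ball of radius $B^{O(1)}$. Any other cube that meets this ball has superpolynomial size, and so gives it negligible mass. Hence the part we kept also has negligible $L^1$ norm. By (1), its cubes are at noticeable Hausdorff distances from each other. There are at most $2k\le n$ of them, which contradicts the following claim.

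*Claim.* Let $1\le K\le n\le B$, with $K$ fixed. Take a signed combination of $K$ cubes in $\mathbb R^n$ whose centers, sizes and coefficients are bounded by $B^{O(1)}$. Suppose the sizes, coefficients and pairwise Hausdorff distances are noticeable. Then its transform cannot be negligible uniformly on every ball of radius $B^{O(1)}$ about the origin.

We use induction on $K$. For $K=1$, evaluate the transform at $0$. Let $K\ge2$, and suppose the transform is negligible. Choose the axis $v$ of $Q_1$ that maximizes

$$\theta_2(v)+\big|(\mu_2\cdot v+s_2)-(\mu_1\cdot v+s_1)\big|.$$

This maximum is noticeable. Otherwise the frames would agree up to negligible error, and comparing $v$ with $-v$ would show the same for the sizes and centers.

Call $l$ aligned if $\theta_l(v)$ is negligible. Let $b^*$ be the largest right endpoint of an aligned interval $I_l$. Let $J$ be the set of aligned cubes whose right endpoint is negligibly close to $b^*$. Then $J$ is nonempty, and it does not contain both $1$ and $2$.

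All other endpoints of aligned intervals lie below $b^*-3\Delta$, for some noticeable $\Delta\le1$. Take $b=b^*-2\Delta$. For every fixed $p$, the zero function is eventually a $B^{-p}$-oracle. By Lemma 6, with $K$ in place of $k$, the transform of $\sum_{l\in J}(w_l/s_l)U_{Q'_l}$ is negligible on every ball of polynomial radius.

Since $n-1\ge1$, the cube $Q'_l$ determines $s_l$ through its diameter. Together with $b^*$, it therefore determines $Q_l$ up to negligible error. So the cubes $Q'_l$, for $l\in J$, are noticeably far apart. As $|J|\le K-1\le n-1$, this contradicts the induction hypothesis. □

*Proof of Corollary 1.* Use Theorems 1 and 2 to reach transportation distance $\epsilon^3/10$. Each true cube has weight at least $\epsilon$, so some output cube is within $\epsilon^2/10$ of it. Distinct true cubes get distinct output cubes, and there are at most $k$ outputs. This gives a bijection.

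Unmatched pairs are at distance at least $\epsilon/2$, so the optimal coupling gives them mass at most $\epsilon^2/5$. Hence

$$\sum_l\|w_lU_{Q_l}-\hat w_lU_{\hat Q_l}\|_1\le\tfrac25\epsilon^2+\tfrac15\epsilon^2\le\epsilon.$$

This sum bounds the excess error of the rule that picks the largest estimated weighted density. □

## 7 Remarks

For recovering the cubes, the exponent cannot be independent of $k$. Let $k=2^{t-1}$ and $n\ge t$. Consider the cubes $[-1,1]^n+\epsilon x$, with $x\in\{\pm1\}^t\times\{0\}^{n-t}$. Form one uniform mixture from the $x$ with an even number of minus signs, and another from the rest. Their transportation distance is at least $\epsilon$. Their difference factors over the coordinates, and its $L^1$ norm is $2^{1-t}(2\epsilon)^t=2\epsilon^t$. So recovery to accuracy $\epsilon/3$ needs $\Omega(\epsilon^{-1-\log_2k})$ samples.

Our exponents grow much faster than this, and we have not tried to optimize them. We do not know whether the density alone can be learned in time polynomial in $n$, $k$ and $1/\epsilon$.

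Weak isotropy is used both to find the centers and in Lemma 5, where it makes the large part of every Hessian a multiple of the identity. Our proof therefore does not cover parallelepipeds with different unknown covariances. It also relies on slow Fourier decay along the axes, so it does not cover rotated products of smooth distributions. We leave both extensions open.
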